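# Cooperative Contextual Bandits with Hidden Arm Sets: Minimax Regret and the Gain from Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative contextual bandits of Tekin and van der Schaar, each of $M$ learners serves a context with one of its own arms or pays another learner, whose arms it cannot see, to serve it. For $\alpha$-Hölder rewards in dimension $D$ and at most $F_{\max}$ arms per learner, they proved regret $\tilde O(MF_{\max}T^{(2\alpha+D)/(3\alpha+D)})$. Later work on hierarchical bandits yields $\tilde O((MF_{\max})^\beta T^{1-\beta})$, where $\beta=\alpha/(2\alpha+D)$. We give an algorithm that exchanges only contexts, rewards and call counters, and under which every group $S$ of learners has average regret
$$\tilde O\Big(\big(M+B+F/|S|\big)^{\beta}\,T^{1-\beta}+\sqrt{M\bar FT}\Big).$$
Here $F$ is the total number of arms and $B$ is the size of the largest arm set, both unknown, and $\bar F$ is any known upper bound on $F$. For groups of size up to $F/(M+B)$, the leading term matches a lower bound for fully centralized control. A second lower bound determines the minimax regret of an individual learner up to logarithms. It shows that hiding the arm sets can cost a polynomial factor at moderate horizons, and that this cost disappears at long horizons.

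## I. Introduction

This paper concerns learners who can hand work to one another but keep their methods private. A learner that receives a context either plays one of its own arms or calls another learner. The called learner picks an arm, observes the reward and passes it back. The caller never sees which arm was played, or how many were available. A low reward is therefore ambiguous: the called learner may have no good arm, or it may have many arms and still be searching.

Tekin and van der Schaar [1] introduced this model and proved sublinear regret. They asked what the lower bounds are, and whether the informational asymmetry opens a gap to centralized learning. Their exponent of $T$ can be improved with the hierarchical bandit algorithm of [2], which gives each learner regret $\tilde O((MF_{\max})^\beta T^{1-\beta})$. We take this as the bound to beat. It has two weaknesses. It does not improve when several callers train the same learner, and it charges for $F_{\max}$ arms at every learner, whatever the true numbers are.

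**Example 1.** Suppose $M$ recommender sites have $M$ items each and may offer one another's items. The known bound is $M^{2\beta}T^{1-\beta}$ per site. We obtain $M^{\beta}T^{1-\beta}$ on average over the sites, which is the minimax rate of a single operator holding all the data. No site sees a reward earned by a third party.

**Example 2.** Suppose one node of a security network runs $M$ detectors and each other node runs one. The other nodes do not know which node is the large one. The known bound is again $M^{2\beta}T^{1-\beta}$. We obtain $M^\beta T^{1-\beta}+M\sqrt T$ for every node, and show that both terms are needed when $T\ge M^2$.

Our algorithm keeps a guess of the size of each arm set. It uses the guess and the call counters to decide which rewards to trust. A guess that is too small can make a good learner look bad forever, so the algorithm occasionally tests a larger guess in one small region of the context space. A single successful test raises the guess in all regions. For this reason, not knowing the sizes has an additive cost, of lower order in $T$.

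Section II reviews earlier work and Section III states the model. Section IV gives the algorithm and its regret bound (Theorem 1). Section V proves the lower bounds (Theorem 2) and derives the minimax rate (Corollary 1). Section VI concludes.

## II. Related Work

For a single learner with Lipschitz or Hölder rewards, the optimal order $T^{1-\beta}$ and the use of adaptive partitions are classical [3]–[5]. The routine by which our learners serve calls is a variant of the adaptively binned successive elimination of Perchet and Rigollet [5]. We use the fact that elimination controls the loss of every single round, a property studied in [6]. The idea of trusting a called learner only after its counter passes a threshold comes from the training phase of the CLUP algorithm of [1]. We apply it at every accuracy level, with thresholds that are learned.

Kao, Wei and Subramanian [2] study a leader with $M$ actions and an unobserved follower with $F_{\max}$ actions. They obtain regret $\tilde O(\sqrt{MF_{\max}T})$ by adding the follower's regret bound to the leader's confidence bonus. Running their method separately for each caller and each cell of a uniform partition gives the bound $\tilde O((MF_{\max})^\beta T^{1-\beta})$ quoted above. We therefore claim no novelty for the exponent $1-\beta$. Related methods for combining bandit algorithms appear in [7]–[9].

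Pacchiano, Dann and Gentile [10] handle base algorithms with unknown regret coefficients by doubling a guess whenever a consistency test fails, and we borrow this device. Their benchmark is the best single base algorithm, and their bound is quadratic in its coefficient. Some such loss is unavoidable in general model selection [11]. Our benchmark uses a different learner for each context, and our leading term has no such loss. Our tests of random length and accuracy are modeled on those used to detect changes in nonstationary bandits [12], [13].

Gains from cooperation are well understood when agents share an arm set and exchange observations [14], [15]. Here they do neither. Table I summarizes the comparison.

| | Needs a bound on arm counts | Regret of one learner | Average regret of all learners |
|---|---|---|---|
| CLUP [1] | yes | $MF_{\max}T^{\frac{2\alpha+D}{3\alpha+D}}$ | same |
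| [2], run in each cell | yes | $(MF_{\max})^\beta T^{1-\beta}$ | same |
| This work | no | $F^\beta T^{1-\beta}$ | $(M+B)^\beta T^{1-\beta}$ |

*Table I. Leading terms in $T$, without logarithms.*

## III. Problem Formulation

The learners form the set $\mathcal M=\{1,\dots,M\}$, with $M\ge2$. Learner $j$ owns a private, nonempty set $\mathcal F_j$ of $F_j$ arms. Put $F=\sum_jF_j$ and $B=\max_jF_j$. We write $F_{\max}\ge B$ and $\bar F\ge F$ for publicly known bounds, when these exist. In the setting of [1] one may take $\bar F=MF_{\max}$.

In each slot $t=1,\dots,T$, where $T\geq 2$, learner $i$ receives at most one context $x_i(t)\in[0,1]^D$. The arrivals are arbitrary but fixed in advance. The learner either plays an arm $f\in\mathcal F_i$ at cost $d^i_f$, or sends the context to a learner $j\ne i$ at cost $d^i_j$. The costs are known to learner $i$ and are arbitrary numbers in $[0,1]$.

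A called learner picks one of its arms for each call in the slot, and then returns each reward to its caller. As in CLUP, it may also report how many calls it has received in a region. Given the arm $f$ and the context $x$, a reward lies in $[0,1]$, has mean $\pi_f(x)$, and is drawn independently of all other draws.

**Assumption 1.** For some $L,\alpha>0$, we have $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all $f,x,x'$.

The learners know $T$, $\alpha$ and $L$. Remark 1 removes the need to know $L$.

### A. The Complete Information Benchmark

The value of learner $j$ to learner $i$ is
$$v^i_j(x)=\max_{f\in\mathcal F_j}\pi_f(x)-d^i_j\quad(j\ne i),\qquad v^i_i(x)=\max_{f\in\mathcal F_i}\big(\pi_f(x)-d^i_f\big).$$
With complete information, learner $i$ would earn $v^i_*(x)=\max_jv^i_j(x)$. All these functions take values in $[-1,1]$ and satisfy the Hölder condition of Assumption 1.

### B. The Regret of Learning

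Let $Y_i(t)$ be the net reward of learner $i$ in slot $t$, that is, its reward minus its cost. As in [1], its regret is
$$R_i(T)=\mathrm E\sum_t\big[v^i_*(x_i(t))-Y_i(t)\big]\le2T,$$
where the sum runs over the slots in which it has a context.

Throughout, $\beta=\alpha/(2\alpha+D)$, and $C$ denotes an absolute constant that may change from line to line. The notation $\tilde O$ hides powers of $\log T$ and constants depending only on $L,\alpha,D$.

## IV. A Distributed Probing Algorithm

We call the algorithm *Contextual Learning with Random Probes* (CLRP). Set
$$H=\lceil\log_2T\rceil,\qquad \ell=\lceil8\ln T\rceil,\qquad \epsilon_h=2^{-h},\qquad n_h=\ell\,4^h,\qquad \mathcal G=\{1,2,4,\dots,2^H\}.$$
For each *level* $h\in\{0,\dots,H\}$, let $\mathcal P_h$ be the coarsest partition of $[0,1]^D$ into equal dyadic cubes with $L\cdot\mathrm{diam}^\alpha\le\epsilon_h$. These partitions are nested, and $|\mathcal P_h|=O(2^{hD/\alpha})$. Let $p_h(x)$ be the level-$h$ cell containing $x$. Cells of different levels count as distinct even if they coincide as sets.

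Each learner runs a cooperation part and a maximization part. A copy of the cooperation part is called a *provider*. Learner $j$ hosts two providers, each with arm set $\mathcal F_j$. One serves all the other learners and pools their calls. The other serves only $j$ and is fed the net rewards of $j$'s arms. Every learner thus chooses among $M$ providers, which we index by their hosts, and playing one's own arm counts as a call.

**Cooperation part.** For each cell $p$, the provider counts the calls with context in $p$ received before the current slot. Denote this counter by $N_{j,p}$. A cell $p\in\mathcal P_h$ is *ripe* once $N_{j,p}\ge4F_jn_h$. The ancestors of a ripe cell are ripe.

1. Serve a call at $x$ with an arm drawn uniformly from the set $A_p$ of the finest ripe cell $p\ni x$. If there is no such cell, draw from $\mathcal F_j$. Return the reward and the counters $N_{j,p_h(x)}$, $0\le h\le H$.
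2. When a cell $p\in\mathcal P_h$ ripens, form $A_p$ once and for all, treating coarser cells first. Start from the set of the parent cell, or from $\mathcal F_j$ if $h=0$. Average the first $n_h$ rewards that each of these arms produced in $p$. Keep the arms whose average is within $4\epsilon_h$ of the largest. If some of these arms has fewer than $n_h$ rewards, keep them all.

**Maximization part.** Fix a learner $i$ and drop it from the notation. For $g\in\mathcal G$, a call to $j$ with context in $p\in\mathcal P_h$ is *$g$-mature in $p$* if the returned counter satisfies $N_{j,p}\ge4gn_h$. Let $\hat v_{j,p}(g)$ be the average net reward of the learner's first $n_h$ such calls. It is undefined until there are $n_h$ of them. The learner's own calls raise the counter, so
$$\hat v_{j,p}(g)\text{ is defined once the learner has made }5gn_h\text{ calls to }j\text{ in }p.\tag{1}$$
Using only the estimates that are defined, put
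$$U^g_j(x)=\min\Big\{1,\ \min_h\big[\hat v_{j,p_h(x)}(g)+10\epsilon_h\big]\Big\},\qquad \Lambda_j(x)=\max_{h,\,g}\big[\hat v_{j,p_h(x)}(g)-2\epsilon_h\big],$$
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. For fixed $g$ and $x$, the value $U_j^g(x)$ never increases with time.

The parameters are an initial guess $g_0\in\mathcal G$ and a probing rate $\eta\in[0,1]$. The learner starts with $g_j=g_0$ for all $j$. On receiving a context $x_t$, it does the following.

1. Compute $\lambda_t=\max_jU_j^{g_j}(x_t)$.
2. Draw a level $h$ uniformly from $\{0,\dots,H\}$ and let $p=p_h(x_t)$. Independently for each $j\in\mathcal M$ and $w\in\mathcal G$, open the *probe* $(j,p,w,x_t,\lambda_t)$ with probability
$$q_h(w)=\frac{\min\{1,\eta/\epsilon_h\}}{M\ell\,n_h\,w}.$$
3. Close every probe $(j,p',w,x',\lambda')$ for which $\hat v_{j,p'}(w)$ is defined or $U^w_j(x')<\lambda'$.
4. If some probe with cell $p$ is open, pick one and call its provider (a *probe call*). Otherwise call a provider attaining $\lambda_t$ (an *ordinary call*).
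5. Update the estimates. For each $j$, double $g_j$ for as long as $g_j<2^H$ and $U_j^{g_j}(x')<\Lambda_j(x')$ for some context $x'$ received so far.

Ties are broken by any fixed rule.

### A. Analysis of the Regret of CLRP

In the lemmas we assume $M,B\le T$. Note that $H+1\le\min\{\ell,T\}$. Let $G_j$ be the smallest element of $\mathcal G$ that is at least $\max\{F_j,g_0\}$, and let $G=\sum_jG_j$. For $S\subseteq\mathcal M$, let $m_{S,h}$ be the number of level-$h$ cells containing a context of some member of $S$. Write $m_{i,h}=m_{\{i\},h}$. These numbers are nondecreasing in $h$.

The *gap* of a call is the difference, at its context, between the mean of the provider's best arm and the mean of the arm used. For a learner's private provider these are net means. Given the arm, a call to $j$ at $x$ has expected net reward $v_j(x)$ minus the gap.

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds for all learners, all providers $j$ and all cells $p\in\mathcal P_h$. Every call in $p$ made while $p$ is ripe has gap at most $8\epsilon_h$. Moreover, for all $x\in p$, every defined estimate satisfies
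$$\hat v_{j,p}(g)\le v_j(x)+2\epsilon_h,\qquad\text{and}\qquad \hat v_{j,p}(g)\ge v_j(x)-10\epsilon_h\ \text{ if }g\ge F_j.\tag{2}$$
Consequently, at all times, $\Lambda_j\le v_j$, $\ U^g_j\ge v_j$ for $g\ge F_j$, and $g_j\le G_j$.

*Proof.* Order the calls by slot and then by caller. The *noise* of a call is its reward minus the mean of the arm used. Let $\mathcal E$ be the event that none of the following occurs, for any provider and any cell $p\in\mathcal P_h$.

(a) Some arm belongs to the set drawn from in each of the first $4F_jn_h$ calls in $p$, but is used fewer than $n_h$ times in them.

(b) The first $n_h$ uses of some arm in $p$ have average noise exceeding $\epsilon_h$ in absolute value.

(c) The $n_h$ calls defining some estimate $\hat v_{j,p}(g)$ have average noise exceeding $\epsilon_h$ in absolute value.

For (a), fix the arm. Let $c_u$ indicate that it is eligible in the $u$-th call in $p$, and let $I_u$ indicate that it is used. An eligible arm is used with probability at least $1/F_j$, and $1-e^{-1}\ge1/2$. Hence $\exp\sum_u(c_u/(2F_j)-I_u)$ is a supermartingale. In case (a) it exceeds $e^{n_h}$, which has probability at most $e^{-\ell}$.

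In (b) and (c), membership of a call in the average is decided before its reward is drawn. By the Azuma–Hoeffding inequality, each instance has probability at most $2e^{-2\ell}$.

At most $T^3$ cells contain a context, and the providers have at most $2T^2$ arms in all. So there are at most $2T^5$ instances of each of (a) and (b). There are at most $M^2T(H+1)^2\le T^5$ instances of (c). Thus $\mathrm P(\mathcal E^c)\le2T^{-3}+6T^{-11}\le1/T$.

Assume $\mathcal E$. Until $p$ ripens, each call in $p$ is served from $\mathcal F_j$ or from the set of a strict ancestor. That set contains every arm considered in forming $A_p$. Since (a) and (b) do not occur, each such arm has $n_h$ rewards in $p$, and their average is within $2\epsilon_h$ of its mean at every $x\in p$.

By induction on the level, an arm that is best at some $x\in p$ belongs to $A_p$. It follows that every arm of $A_p$ has gap at most $8\epsilon_h$ throughout $p$. Later calls in $p$ use subsets of $A_p$, which proves the first claim.

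For (2), the noise and the variation of $v_j$ on $p$ contribute at most $\epsilon_h$ each. Gaps are nonnegative. If $g\ge F_j$, then $g$-mature calls are made while $p$ is ripe, so their gaps are at most $8\epsilon_h$. The bounds on $\Lambda_j$ and $U_j^g$ follow. They show that step 5 never doubles a guess that is at least $F_j$. ∎

Define the *shortfall* in slot $t$ as $\Delta_t=(v_*(x_t)-\lambda_t)_+\in[0,2]$. An ordinary call to $j$ satisfies $v_*(x_t)-v_j(x_t)\le\Delta_t+\lambda_t-v_j(x_t)$. Therefore
$$R_i(T)\le2+\mathrm E\big[\mathbf 1_{\mathcal E}\,(R^o_i+R^p_i+R^s_i)\big],\tag{3}$$
where:

- $R^o_i$ is the sum of the gaps of all calls made by $i$, plus the sum of $\lambda_t-v_j(x_t)$ over its ordinary calls;
- $R^p_i$ is the sum of $v_*(x_t)-v_j(x_t)$ over its probe calls;
- $R^s_i=\sum_t\Delta_t$.

Here $j$ is the provider called in slot $t$. The next three lemmas bound these terms. The first shows that a group pays only once for training each provider.

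**Lemma 2.** On $\mathcal E$, for every $S\subseteq\mathcal M$ and every level $k$,
$$\sum_{i\in S}R^o_i\le C\Big[|S|T\epsilon_k+\frac{\ell}{\epsilon_k}\Big(Gm_{S,k}+M\sum_{i\in S}m_{i,k}\Big)\Big].$$

*Proof.* Fix a level $h$, a provider $j$ and a cell $p\in\mathcal P_h$. Let $s$ be the number of members of $S$ that ever call this provider in $p$.

Consider the last slot in which $N_{j,p}<4G_jn_h$. Fewer than $4G_jn_h$ calls in $p$ precede it, and at most $s$ calls from $S$ occur in it. So at most $4G_jn_h+s$ calls from $S$ in $p$ fail to be $G_j$-mature. Set these aside, together with the first $n_h$ $G_j$-mature calls of each member.

Any remaining call in $p$ has gap at most $8\epsilon_h$. Its caller's estimate $\hat v_{j,p}(g_j)$ is defined, because $g_j\le G_j$. If the call is ordinary, then (2) gives $\lambda_t=U_j^{g_j}(x_t)\le v_j(x_t)+12\epsilon_h$.

Each learner hosts two providers and can call $M$. Hence the number of calls set aside at level $h$ is at most
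$$n_h\Big(8Gm_{S,h}+2M\sum_{i\in S}m_{i,h}\Big).$$
Apply Appendix A once to the gaps and once to the numbers $\lambda_t-v_j(x_t)$. The result follows from $\sum_{h\le k}\epsilon_hn_h\le2\ell/\epsilon_k$. ∎

**Lemma 3.** For every learner $i$, $\ \mathrm E[\mathbf 1_{\mathcal E}R^p_i]\le5\,\mathrm E[R^s_i]+305\,\eta T$.

*Proof.* Assume $\mathcal E$, and consider a probe $(j,p,w,x_t,\lambda_t)$ with $p\in\mathcal P_h$. By (1) it makes at most $5wn_h$ calls.

Let $h'\le h$, and let $p'$ be the level-$h'$ cell containing $p$. After the probe has made $5wn_{h'}$ calls, $\hat v_{j,p'}(w)$ is defined. If it makes a further call at $x\in p$, then it has survived step 3, so
$$\lambda_t\le U^w_j(x_t)\le\hat v_{j,p'}(w)+10\epsilon_{h'}\le v_j(x)+12\epsilon_{h'}.$$
By Appendix A, the sum of $\lambda_t-v_j(x)$ over its calls is at most
$$60wn_h\epsilon_h+120w\sum_{h'\le h}\epsilon_{h'}n_{h'}\le300wn_h\epsilon_h.$$
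Also $v_*(x)-\lambda_t\le\Delta_t+\epsilon_h$ on $p$. The probe therefore contributes at most $5wn_h(\Delta_t+61\epsilon_h)$ to $R_i^p$.

Given the past and the level $h$ drawn in slot $t$, the probes opened in that slot satisfy
$$\mathrm E\Big[\sum wn_h\Big]=M\sum_{w\in\mathcal G}q_h(w)\,wn_h\le\min\{1,\eta/\epsilon_h\}.\tag{4}$$
The past determines $\Delta_t$. So these probes contribute at most $5\,\mathrm E[\Delta_t]+305\eta$ in expectation. Now sum over $t$. ∎

It remains to bound the shortfall. The difficulty is that a probe takes time, and while it runs a wrong guess keeps causing losses in every other cell. We give each probe a deadline that does not depend on the coin that opens it.

**Lemma 4.** Let $g_0=1$ and $0<\eta\le1$. For every learner $i$ and every level $k$,
$$\mathrm E[R^s_i]\le C\Big[T\epsilon_k+\frac{\ell^3Bm_{i,k}}{\epsilon_k}+\ell^2\eta T+\frac{\ell^6MF}{\eta}\Big].$$

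*Proof.* Let $k'$ be the largest level with $k'\le k$ and $\epsilon_{k'}\ge\eta$. Then $\epsilon_{k'}\le\epsilon_k+2\eta$. Fix a level $h\le k'$.

Slot $t$ is a *visit* to $p\in\mathcal P_h$ if $x_t\in p$ and the level drawn in step 2 is $h$. The visit is *deficient* if $\Delta_t>14\epsilon_h$. Let $X_h$ be the number of deficient visits to level-$h$ cells.

For each cell $p$, fix a provider $j(p)$ that is best for learner $i$ at the center of $p$. Then $v_{j(p)}\ge v_*-2\epsilon_h$ on $p$. So a deficient visit $t$ to $p$ satisfies
$$\lambda_t<v_{j(p)}(x_t)-12\epsilon_h.\tag{5}$$
Define
$$\tau_p=5n_h\Big(G_{j(p)}+\sum w\Big),$$
where the sum runs over all probes with cell $p$ that learner $i$ ever opens for providers other than $j(p)$.

Let $j$ be a provider and let $I$ be an interval of slots. Consider a deficient visit $t\in I$ to a cell $p$ with $j(p)=j$. Call it *early* if $I$ contains more than $\tau_p$ later visits to $p$. Call it *lucky* if it opens the probe with provider $j$ and $w=G_j$.

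An *epoch* of $j$ is a maximal interval of slots that start with the same value of $g_j$. Each provider has at most $H+1$ epochs.

*Step 1: on $\mathcal E$, if $I$ is an epoch of $j$, then no early visit is lucky.*

Suppose that $t$ is early and lucky. By Lemma 1 and (5), $U_j^{G_j}(x_t)\ge v_j(x_t)>\lambda_t$ at all times. The probe therefore stays open until $\hat v_{j,p}(G_j)$ is defined.

Until then, every visit to $p$ is a probe call. By (1), at most $5G_jn_h$ of these calls go to $j$, and each probe of another provider takes at most $5wn_h$ of them. There are thus at most $\tau_p$ such visits. Hence the estimate is defined at the start of some slot $t'>t$ in $I$.

At that moment, (2) and (5) give
$$\Lambda_j(x_t)\ge v_j(x_t)-12\epsilon_h>\lambda_t\ge U_j^{g_j}(x_t).$$
The last inequality held in slot $t$, and it persists because $g_j$ has not changed. In particular $U_j^{g_j}(x_t)<v_j(x_t)$, so $g_j<F_j\le2^H$. The most recent execution of step 5 could therefore not have stopped at $g_j$. This is a contradiction.

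*Step 2: an interval with many early visits has a lucky one.*

Draw all of learner $i$'s levels and coins in advance. Fix $j$ and a deterministic interval $I$. Condition on the levels and on the coins for providers other than $j$. Since the arrivals are fixed, this determines all visits, and it determines $\tau_p$ whenever $j(p)=j$.

Whether slot $t$ is an early visit is then decided by the history before slot $t$. Given that history, an early visit is lucky with probability
$$q=q_h(G_j)=\frac{\eta\epsilon_h}{M\ell^2G_j}.$$
So the probability that there are at least $\ell/q$ early visits, none of them lucky, is at most $(1-q)^{\ell/q}\le e^{-\ell}$. There are at most $T^3$ pairs $(j,I)$. With probability at least $1-1/T$, this happens for none of them.

*Step 3: counting.*

By Steps 1 and 2, with probability at least $1-2/T$, every epoch of every provider $j$ has fewer than $\ell/q_h(G_j)$ early visits. In each epoch of $j$, a cell with $j(p)=j$ has at most $\tau_p+1$ deficient visits that are not early. Since $G_j\le2F_j$, on this event
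$$X_h\le(H+1)\Big[\frac{2\ell^3MF}{\eta\epsilon_h}+\sum_p(\tau_p+1)\Big],$$
where the sum runs over the $m_{i,h}$ cells containing a context of $i$. Outside this event, $X_h\le T$. By (4),
$$\mathrm E\sum_p(\tau_p+1)\le11Bn_hm_{i,h}+\frac{5\eta T}{(H+1)\epsilon_h}.$$

Let $K_h$ be the number of slots with $\Delta_t>14\epsilon_h$. The level drawn in slot $t$ is independent of $\Delta_t$, so $\mathrm E K_h=(H+1)\,\mathrm EX_h$. Hence
$$\epsilon_h\,\mathrm EK_h\le\frac{2\ell^5MF}{\eta}+\frac{11\ell^3Bm_{i,h}}{\epsilon_h}+5\ell\eta T+2\ell.$$
Appendix A gives $R^s_i\le14\epsilon_{k'}T+28\sum_{h\le k'}\epsilon_hK_h$. Taking expectations and summing over $h$ completes the proof. ∎

Combining the lemmas gives the main result.

**Theorem 1.** Let all learners run CLRP. The following bounds hold for all arrivals, all costs and every nonempty $S\subseteq\mathcal M$.

(a) If $g_0=1$ and $0<\eta\le1$, then for every level $k$,
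$$\sum_{i\in S}R_i(T)\le C\Big[|S|T\epsilon_k+\frac{\ell^3}{\epsilon_k}\Big(Fm_{S,k}+(M+B)\sum_{i\in S}m_{i,k}\Big)+|S|\Big(\ell^2\eta T+\frac{\ell^6MF}{\eta}\Big)\Big].\tag{6}$$
In particular, the choice $\eta=\min\{1,\sqrt{M\bar F/T}\}$ gives
$$\frac1{|S|}\sum_{i\in S}R_i(T)=\tilde O\Big(\Big(M+B+\frac F{|S|}\Big)^\beta T^{1-\beta}+\sqrt{M\bar FT}\Big),\tag{7}$$
and every learner has regret $\tilde O(F^\beta T^{1-\beta}+\sqrt{M\bar FT})$. The choice $\eta=T^{-1/2}$ needs no bound on the arm counts, and gives (7) with last term $MF\sqrt T$.

(b) If $F_{\max}\le T$, $g_0=2^{\lceil\log_2F_{\max}\rceil}$ and $\eta=0$, then
$$\frac1{|S|}\sum_{i\in S}R_i(T)=\tilde O\Big(\Big(M+\frac{MF_{\max}}{|S|}\Big)^\beta T^{1-\beta}\Big).$$

*Proof.* If $M>T$ or $B>T$, the bounds follow from $R_i(T)\le2T$. Otherwise, (6) follows from (3) and Lemmas 2–4, since $G\le2F$.

For (7), let $W=M+B+F/|S|$. We may assume $W\le T$ and $M\bar F\le T$, since (7) is trivial otherwise. Choose $k$ with $2^k\le(T/W)^\beta<2^{k+1}$. Both $m_{S,k}$ and $m_{i,k}$ are at most $|\mathcal P_k|=O(2^{kD/\alpha})$, and $\beta(1+D/\alpha)=1-\beta$. So $T\epsilon_k$ and $W|\mathcal P_k|/\epsilon_k$ are both $O(W^\beta T^{1-\beta})$. Substituting the two values of $\eta$ gives the stated bounds. For $|S|=1$ we have $W\le3F$.

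In (b) there are no probes. On $\mathcal E$ we have $U_j^{g_j}\ge v_j$ for all $j$, so $R^s_i=0$. Apply (3) and Lemma 2 with $G\le2MF_{\max}$, and choose $k$ as above with $W=M+MF_{\max}/|S|$. ∎

**Remark 1.** CLUP does not need to know $L$. To match this, run CLRP with $\ln T$ in place of $L$. If $T\ge e^L$, Assumption 1 holds with this constant, and $|\mathcal P_h|$ grows only by a polylogarithmic factor. Otherwise the regret is at most $2e^L$. The $\tilde O$ bounds are unchanged.

**Remark 2.** Bound (6) depends only on the occupied cells, so CLRP adapts to the arrivals, as the zooming algorithm DCZA of [1] does. If the contexts of $S$ can be covered by $O(r^{-D'})$ cubes of side $r$ for every $r\le1$, then (7) holds with $D'$ in place of $D$.

### B. Computational Complexity of CLRP

A call transmits one context and returns one reward and $H+1$ counters. A provider stores $O(F_j)$ numbers for each occupied cell. A caller stores $O(M\log T)$ numbers for each cell it has occupied, together with its past contexts and open probes. The counters depend only on the calls received. Rewards are thus the only part of a provider's reply that depends on its arms.

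## V. Discussion

### A. Necessity of the Terms in the Regret Bound

Call a protocol *passive* if a learner that has received no context of its own sends only two things: the rewards of the arms it plays when called, and functions of the messages it has received, where these functions do not depend on its arm set. Shared randomness is allowed. CLUP, DCZA and CLRP are passive. Some restriction of this kind is needed to express privacy, since otherwise each learner could announce its arm set.

**Theorem 2.** Let $0<\alpha\le1$ and let all costs be zero. There is a constant $c=c(L,\alpha,D)>0$ such that the following hold.

(a) Fix the arm sets and a nonempty group $S$. For every algorithm, even a centralized one that knows the arm sets and sees all observations, some instance has
$$\frac1{|S|}\sum_{i\in S}R_i(T)\ge c\min\big\{T,\ (F/|S|)^\beta T^{1-\beta}\big\}.$$

(b) Let $F_{\max}$ and $\bar F$ be integers with $2\max\{M,F_{\max}\}\le\bar F\le MF_{\max}$. For every passive protocol, some instance with $B\le F_{\max}$ and $F\le\bar F$ has
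$$R_1(T)\ge c\min\big\{T,\ (MF_{\max})^\beta T^{1-\beta},\ \sqrt{M\bar FT}\big\}.$$

The restriction to $\alpha\le1$ is natural, because for $\alpha>1$ Assumption 1 forces constant means.

*Proof.* We use the change of measure of [16] at many separated contexts, as in [3], [4]. The new feature, in (b), is that the arm sets themselves depend on the hidden parameter.

Take $k\le n$ points $z_1,\dots,z_k\in[0,1]^D$ at mutual distances at least $r=k^{-1/D}/2$. Spread $n$ arrivals evenly over them, so that $z_a$ receives $T_a\le2n/k$ arrivals. Let $\mathcal U$ be a set of $K\ge2$ arm labels, and draw $\omega$ uniformly from $\mathcal U^k$. Rewards are Bernoulli with means
$$\pi_f(x)=\frac12+\max_{a:\,\omega_a=f}\big(\delta-L\|x-z_a\|^\alpha\big)_+,\qquad \delta=\min\Big\{\frac14,\ Lr^\alpha,\ \frac1{12}\sqrt{\frac{Kk}n}\Big\},$$
where an empty maximum is zero. These means satisfy Assumption 1. At $z_a$, arm $\omega_a$ has mean $1/2+\delta$ and all other arms have mean $1/2$.

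Fix $a$ and the other coordinates $\omega_{-a}$. Let $P_u$ be the law of the interaction when $\omega_a=u$. Let $Q_u$ be the law with the same arm sets but with the bump at $z_a$ removed. Let $N_u$ count the plays of arm $u$ at $z_a$. We will check in both cases that
$$\sum_{u\in\mathcal U}\mathrm E_{Q_u}N_u\le T_a.\tag{8}$$

The chain rule gives
$$\mathrm{KL}(Q_u\|P_u)=-\tfrac12\ln(1-4\delta^2)\,\mathrm E_{Q_u}N_u\le3\delta^2\,\mathrm E_{Q_u}N_u.$$
By Pinsker's inequality, Jensen's inequality and (8),
$$\frac1K\sum_u\mathrm E_{P_u}N_u\le\frac{T_a}K+2\delta T_a\sqrt{\frac{T_a}K}\le\frac34T_a.$$
Summing over $a$, the total regret averaged over $\omega$ is at least $\delta n/4$.

(a) Give each member of $S$ a context in every slot, and give none to the other learners, so that $n=|S|T$. Let $\mathcal U$ be the set of all $F$ arms. Then $Q_u$ does not depend on $u$, so (8) holds. Take $k=\lceil(n/F)^{1-2\beta}\rceil$. Since $(1-2\beta)\alpha/D=\beta$, we get $\delta\ge c\min\{1,(F/n)^\beta\}$.

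(b) Give contexts only to learner 1, so that $n=T$. These are the solo arrivals of [1]. Let $\mathcal U=\{2,\dots,M\}\times\{1,\dots,F_{\max}\}$, so that $K\ge MF_{\max}/2\ge2$. Learner $j$ has the $F_{\max}$ arms $(j,\cdot)$ if it appears in some coordinate of $\omega$. Otherwise it has a single arm of mean $1/2$. Take
$$k=\min\Big\{\big\lceil(T/K)^{1-2\beta}\big\rceil,\ \big\lfloor\bar F/(2F_{\max})\big\rfloor\Big\}.$$
Every instance then has $F\le M+kF_{\max}\le\bar F$.

The law $Q_{(j,f)}$ depends only on $j$, and $\sum_fN_{(j,f)}$ is the number of calls to $j$ at $z_a$. For different $j$, these instances differ only in the arm counts of learners absent from $\omega_{-a}$. All arms of those learners are Bernoulli$(1/2)$ at every context. By passivity, the conditional law of what they send does not depend on their arm counts.

The calls of learner 1 therefore have the same law under every $Q_u$, which proves (8). Finally, $\lfloor\bar F/(2F_{\max})\rfloor\ge\bar F/(4F_{\max})$, so
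$$\delta\ge c\min\big\{1,\ (MF_{\max}/T)^\beta,\ \sqrt{M\bar F/T}\big\}.\qquad∎$$

### B. Comparison with Centralized Learning

**Corollary 1.** Let $0<\alpha\le1$ and $2\max\{M,F_{\max}\}\le\bar F\le MF_{\max}$. Consider all instances with $B\le F_{\max}$ and $F\le\bar F$. Over passive protocols, the minimax value of $\max_iR_i(T)$ is, up to constants and logarithmic factors,
$$\min\Big\{T,\ \ (MF_{\max})^\beta T^{1-\beta},\ \ \bar F^\beta T^{1-\beta}+\sqrt{M\bar FT}\Big\}.$$

*Proof.* For the upper bound, use the better of the two settings of Theorem 1 with $|S|=1$, or the trivial bound $2T$. For the lower bound, take the larger of Theorem 2(b) and Theorem 2(a), the latter with $|S|=1$ and arm sets of total size $\bar F$. ∎

Put $T_1=MF_{\max}(\bar F/F_{\max})^{1+2\alpha/D}$ and $T_2=\bar FM^{1+2\alpha/D}$, so that $T_1\le T_2$. The corollary has three nontrivial regimes.

| Horizon | Minimax regret of a learner |
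|---|---|
| $MF_{\max}\le T\le T_1$ | $(MF_{\max})^\beta T^{1-\beta}$ |
| $T_1\le T\le T_2$ | $\sqrt{M\bar FT}$ |
| $T\ge T_2$ | $\bar F^\beta T^{1-\beta}$ |

The centralized rate is $\bar F^\beta T^{1-\beta}$ throughout. This answers the two questions of [1] recalled in the introduction. Up to horizon $T_1$, the asymmetry costs the full factor $(MF_{\max}/\bar F)^\beta$. Beyond $T_2$, it costs at most logarithmic factors.

For groups, the leading term of (7) matches Theorem 2(a) whenever $|S|\le F/(M+B)$. If every learner has $F_{\max}\ge M$ arms, then Theorem 1(b) matches it for all groups at once. In these cases no group could improve its worst-case leading term by more than logarithmic factors, even with a central controller that served only that group and had direct access to every arm.

## VI. Conclusion

Rewards and call counters are enough for cooperating learners to share the cost of exploration and to adapt to the unknown sizes of one another's arm sets. The resulting bound for an individual learner is minimax optimal up to logarithms at every horizon.

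Three questions remain open. We do not know whether the term $M+B$ in (7) is necessary for groups larger than $F/(M+B)$. Our additive term depends on the known bound $\bar F$, and it may be possible to replace this by the true $F$. Finally, Lemma 4 uses the fact that arrivals are fixed in advance, and does not cover arrivals that react to the learners' calls.

## Appendix A: A Bound on Dyadic Sums

Let $c\ge2$, let $z_1,\dots,z_n\le2$ be real numbers, and let $K_h$ be the number of them exceeding $c\epsilon_h$. Then for every $k\ge0$,
$$\sum_uz_u\le c\,\epsilon_kn+2c\sum_{h\le k}\epsilon_hK_h.$$

*Proof.* If $z_u>c\epsilon_k$, let $h\le k$ be the smallest level with $z_u>c\epsilon_h$. Then $h\ge1$, so $z_u\le c\epsilon_{h-1}=2c\epsilon_h$. ∎

## Appendix B: Frequently Used Expressions

- $F$, $B$: total and largest number of arms. $\bar F$, $F_{\max}$: known bounds on them.
- $\epsilon_h$, $n_h$, $\mathcal P_h$: accuracy, sample size and partition at level $h$.
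- $m_{S,h}$: number of level-$h$ cells occupied by the contexts of $S$.
- $g_j$: a caller's current guess of $F_j$. $G_j$: its upper bound on $\mathcal E$.
- $U_j^g$, $\Lambda_j$: upper estimate of $v_j$ under guess $g$, and lower estimate of $v_j$.
- $\lambda_t$, $\Delta_t$: largest upper estimate and shortfall in slot $t$.
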